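# The Robbins–Monro Process and Its Shadowing Orbit: Limit Theorems for Cycles and Hyperbolic Attractors

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $M$ be a vector field on $\mathbb R^d$ whose values are available only up to random errors $Y_n$. The process of Robbins and Monro ([1]) is

$$X_{n+1}=X_n-\frac1n\,\bigl(M(X_n)+Y_n\bigr)\qquad(n=1,2,\dots).\tag{1}$$

It is a noisy discretization of the equation

$$\dot x=-M(x),\tag{2}$$

and its $n$-th step corresponds to the time $\log n$.

Take first $d=1$, and let $X_n$ tend to a root $\theta$ with slope $\alpha$ and error variance $\sigma^2$. For $\alpha>\frac12$, Chung ([2]) showed that $\sqrt n(X_n-\theta)$ is asymptotically normal with variance $\sigma^2/(2\alpha-1)$.

Major and Révész ([3]) found that for $0<\alpha<\frac12$ normality at the scale $n^{-1/2}$ survives, with variance $\sigma^2/(1-2\alpha)$, once a polynomial in $Zn^{-\alpha}$ has been subtracted, $Z$ being a random variable. At $\alpha=\frac12$ a factor $\sqrt{\log n}$ appears. Maulik, Roy and Sadhukhan ([4]) computed the coefficients of the polynomial. In several dimensions Zhang ([5]) determined the leading term at an arbitrary linearly stable root, and Müller ([6]) obtained normal remainders for linear urns.

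Up to $o(n^{-1/2})$, the random centring of [3] is a solution of (2) evaluated at $\log n$. Read in this way, [3] raises a question in which no root occurs. *Does the process stay within $n^{-1/2}$ of a single random solution of (2), and what is the law of the difference?* The question is of most interest when $X_n$ does not converge but approaches a cycle or a chaotic attractor, as can happen for nonlinear urns and for learning in games.

The closest earlier results are the shadowing theorems of Benaïm and Hirsch ([7]; [8], Section 8). They give a solution at distance $O(n^{-1/2+\delta})$ when the flow contracts no direction over the limit set at rate $\frac12$ or faster. For steps $a/n$ this requires a small gain $a$. A variant covers attracting invariant manifolds, with an exponent limited by the rate of attraction. We know of no limit law for the difference near a cycle or a chaotic attractor.

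We answer the question in two settings, for $M$ of class $C^2$ and for errors with a moment of order greater than 2 and a positive definite, Hölder continuous covariance.

The first setting is an arbitrary compact invariant set with a uniform spectral gap at $-\frac12$. There the difference is asymptotically normal (Theorem 1).

The second and main setting is an arbitrary hyperbolic attractor, with no gap assumption and no restriction on the gain. A solution at distance $O(n^{-1/2+\delta})$ always exists (Theorem 2). The order $n^{-1/2}$ is attained if and only if $-\frac12$ is not a Lyapunov exponent of the Sinai–Ruelle–Bowen measure, and the limit laws are then explicit normal mixtures (Theorem 3). When there is one stable direction, we find two effects that have no counterpart at a root. The mixture can have infinite moments although the errors are bounded (Theorem 4). In the critical case, unless every closed orbit is critical too, the factor $\sqrt{\log n}$ becomes the exponential of a half-normal multiple of $\sqrt{\log n}$ (Theorem 5).

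Some of the tools are borrowed. The fixed point argument is Perron's method, as used for weighted shadowing in [9]. The main step, Lemma 7, shows that the process follows a typical orbit of the attractor even when the errors are discrete. It is related to Kifer's theorem on small stationary noise ([10]), and it uses one-step normal approximation in the spirit of [11]. The mechanism behind Theorem 4 is that of Kesten ([12]). A reflected random walk was proposed in [13] as a model for logarithmic shadowing distances in numerical computation.

## 2. Results

Let $K$ be a compact set invariant under the flow $\varphi_t$ of (2), and let $O$ be an open neighbourhood of $K$. Let $\mathcal F_n$ be increasing $\sigma$-fields such that $X_n$ and $Y_{n-1}$ are $\mathcal F_n$-measurable. Three conditions are in force throughout.

*Condition 1.* $M$ is twice continuously differentiable in $O$.

*Condition 2.* There are constants $0<\eta\le1$ and $C$ such that on $\{X_n\in O\}$
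$$E(Y_n\mid\mathcal F_n)=0,\qquad E(|Y_n|^{2+\eta}\mid\mathcal F_n)\le C .$$

*Condition 3.* On $\{X_n\in O\}$ we have $E(Y_nY_n^T\mid\mathcal F_n)=\Sigma(X_n)$, where $\Sigma$ is positive definite and Hölder continuous in $O$.

The errors need not have a density. Steps $a/n$ are covered by passing to $aM$ and $aY_n$.

Put $\Omega_K=\{\operatorname{dist}(X_n,K)\to0\}$. Almost sure statements refer to $\Omega_K$. Tightness and convergence in law refer to $P'=P(\,\cdot\mid\Omega')$, where $\Omega'\subset\Omega_K$ is an arbitrary event of positive probability. A *random solution* is a solution $x(t)$ of (2) that depends measurably on $\omega\in\Omega_K$, is defined for large $t$, and approaches $K$. We study

$$U_n=\sqrt n\,\bigl(X_n-x(\log n)\bigr).$$

Write $A_t(y)=e^{t/2}D\varphi_t(y)$. A family of projections $\Pi(y)$ is *invariant* if $\Pi(\varphi_ty)A_t(y)=A_t(y)\Pi(y)$. For such a family set

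$$G_t(y)=\begin{cases}\Pi(y)A_t(y)^{-1}&(t\le0),\\ (\Pi(y)-I)A_t(y)^{-1}&(t>0),\end{cases}\qquad V(y)=\int_{-\infty}^{\infty}G_t(y)\,\Sigma(\varphi_ty)\,G_t(y)^T\,dt.\tag{3}$$

Thus past errors act in the range of $\Pi$ and future errors act in its kernel. The matrix $V(y)$ is positive definite whenever it is finite. By $\bar x$ we denote a measurably chosen point of $K$ nearest to $x$.

**Theorem 1.** *Assume that $K$ carries a continuous invariant family $\Pi$ such that, for some $C,\gamma>0$,*

$$|G_t(y)|\le Ce^{-\gamma|t|}\qquad(y\in K,\ t\in\mathbb R).\tag{4}$$

*Then there is a random solution for which $U_n=O(\log^2n)$ almost surely and*

$$V(\bar X_n)^{-1/2}\,U_n\to\mathcal N(0,I)\quad\text{in law}.$$

The gap condition (4) holds at a root where $DM$ has no eigenvalue of real part $\frac12$. It holds on a closed orbit with no Floquet exponent of real part $-\frac12$. It also holds, with $\Pi=0$, whenever $|DM|<\frac12$ on $K$, and hence for any dynamics if the gain is small.

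At a root in dimension one, (3) gives $V=\sigma^2/|1-2\alpha|$, the variance of both [2] and [3]. If $M$ is smooth, the solutions tending to the root are smooth functions of $Ze^{-\alpha t}$, and Taylor's formula produces the polynomial of [3].

In the remaining theorems $K$ is a *hyperbolic attractor*. This means that:

- $K$ contains no root and has a dense forward orbit;
- $K=\bigcap_{t\ge0}\varphi_t(O_1)$ for a forward invariant neighbourhood $O_1$;
- over $K$ there is a continuous invariant splitting $\mathbb R^d=E^s\oplus\mathbb RM\oplus E^u$, with $E^s$ uniformly exponentially contracted in forward time and $E^u$ in backward time.

The event $\Omega_K$ then has positive probability if the process can come arbitrarily close to $K$ at arbitrarily late times ([8], Section 7).

Let $\mu$ be the Sinai–Ruelle–Bowen measure of $K$ ([14]). For $\mu$-almost every $y$, let $\Pi(y)$ project onto the sum of the Oseledets spaces of $D\varphi_t$ with exponents $\le-\frac12$, along the other Oseledets spaces. In general this family is only measurable, and (4) can fail.

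**Theorem 2.** *If $K$ is a hyperbolic attractor, there is a random solution such that almost surely*

$$X_n-x(\log n)=O(n^{-1/2+\delta})\quad\text{for every }\delta>0.\tag{5}$$

The next theorem decides when $\delta$ can be removed.

**Theorem 3.** *Let $K$ be a hyperbolic attractor.*

(i) *Assume that $-\frac12$ is not a Lyapunov exponent of $\mu$. For every random solution satisfying (5), the sequence $(X_n,U_n)$ is tight, and each of its limit laws has the form*

$$\nu(dy)\,\mathcal N(0,V(y))(du),\qquad \nu\ll\mu .$$

*If the flow on $K$ is topologically mixing, the whole sequence converges in law and $\nu=\mu$.*

(ii) *If $-\frac12$ is a Lyapunov exponent of $\mu$, there is no random solution for which $U_n$ is tight.*

A gain $a$ multiplies the exponents by $a$, so (i) applies to all gains with at most $d-1$ exceptions.

More can be said if $\dim E^s=1$, as is the case for every hyperbolic attractor in $\mathbb R^3$ other than a cycle. Denote by $\chi$ the exponent of $\mu$ along $E^s$, and put

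$$\psi_t(y)=\log\bigl|A_t(y)|_{E^s(y)}\bigr|=\int_0^t\psi(\varphi_sy)\,ds .$$

Here $\psi=\frac12-e^T(DM)e$, with $e$ a unit vector of $E^s$, and $\int\psi\,d\mu=\chi+\frac12$.

**Theorem 4.** *Let $K$ be a topologically mixing hyperbolic attractor with $\dim E^s=1$. Assume that $-\frac12$ lies strictly between $\chi$ and the stable exponent of some closed orbit in $K$. Then the limit law of $U_n$ in Theorem 3 has infinite absolute moments of all sufficiently high orders.*

In this situation $V$ is unbounded, so (4) fails. This happens for an interval of gains as soon as two closed orbits have different stable exponents.

The last theorem concerns the critical gain.

**Theorem 5.** *Let $K$ be a hyperbolic attractor with $\dim E^s=1$ and $\chi=-\frac12$. Assume that some closed orbit in $K$ has a stable exponent different from $-\frac12$. Then $\varsigma^2=\lim_{t\to\infty} t^{-1}\int\psi_t^2\,d\mu$ is positive, and for every random solution satisfying (5)*

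$$\frac{\log|U_n|}{\sqrt{\log n}}\to\varsigma\,|N|\quad\text{in law},$$

*where $N$ is standard normal.*

## 3. Lemmas

The letters $c,C,h$ denote positive non-random constants that may change from line to line, $h$ being a Hölder exponent. The constant in an almost sure $O(\cdot)$ may be random.

We may assume that Conditions 1–3 hold in all of $\mathbb R^d$, that $M$, $DM$, $D^2M$, $\Sigma$ and $\Sigma^{-1}$ are bounded, and that $\Sigma$ is uniformly Hölder continuous. To see this, change $M$ and $\Sigma$ accordingly outside a smaller neighbourhood $O'$ of $K$. Follow the process from time $m$ until it is first outside $O'$, and continue it with the new $M$ and with normal errors of the new covariance. The events on which $X_n\in O'$ for all $n\ge m$ exhaust $\Omega_K$ as $m\to\infty$. Since $\Omega'$ is arbitrary, the theorems for the modified processes imply them for the original one. Solutions are now defined for all $t$.

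We begin with two lemmas from the literature.

**Lemma 1** ([14], [15], [16]; for (e) also [17], [18]). *Let $K$ be a hyperbolic attractor of a $C^2$ flow.*

(a) *A neighbourhood of $K$ is invariantly foliated by local strong stable manifolds $W^s(x)$. Their tangent spaces $E^s(x)$ are Hölder continuous in $x$. For $x'\in W^s(x)$ and $t\ge0$ we have $|\varphi_tx-\varphi_tx'|\le Ce^{-ct}|x-x'|$.*

(b) *The local centre-unstable manifolds $W^{cu}(z)$, $z\in K$, lie in $K$ and are tangent to the Hölder continuous field $E^{cu}=\mathbb RM\oplus E^u$. The maps $\varphi_{-t}$, $t\ge0$, are uniformly Lipschitz on them. If $|x-z|$ is small, then $W^s(x)\cap W^{cu}(z)$ is a single point $[x,z]$, at distance at most $C_0|x-z|$ from both $x$ and $z$.*

(c) *The holonomy $x\mapsto x'$ along local stable manifolds between transversal discs is absolutely continuous. For parallel flat discs whose angle with $E^s$ is bounded below, its Jacobian is $1+O(|x-x'|^h)$, uniformly.*

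(d) *The measure $\mu$ is invariant and ergodic, and it is mixing if the flow on $K$ is topologically mixing. Each $p\in K$ has arbitrarily small neighbourhoods $\mathcal R$ in $K$ which $y\mapsto([y,p],[p,y])$ identifies with a product $\mathcal R^{cu}\times\mathcal R^s$. On $\mathcal R$, the measure $\mu$ has a density bounded above and below with respect to the product of volume and a probability measure $\mu^s$.*

(e) *Let $\psi$ be Hölder continuous on $K$, with $\int\psi\,d\mu=0$ and with nonzero integral over some closed orbit. Then its asymptotic variance $\varsigma^2$ exists and is positive. If $z$ has a law $\ll\mu$, the processes $T^{-1/2}\int_0^{tT}\psi(\varphi_sz)\,ds$, $0\le t\le1$, converge in law as $T\to\infty$ to $\varsigma$ times a Wiener process.*

**Lemma 2** (Oseledets, Pesin; see [19]). *Let $K$ be a hyperbolic attractor. There is $\gamma>0$ such that for every $\delta>0$ one can find a $\mu$-almost everywhere finite measurable function $H$ with $H(\varphi_ty)\le e^{\delta|t|}H(y)$ and*

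$$|G_t(y)|\le H(y)e^{-\gamma t}\quad(t>0),\qquad |G_t(y)|\le H(y)e^{\delta|t|}\quad(t\le0).$$

*If $-\frac12$ is not an exponent, $H$ and $\gamma$ can be chosen so that $|G_t(y)|\le H(y)e^{-\gamma|t|}$ for all $t$.*

The *distance* between two laws will mean the supremum of the difference of their integrals over 1-Lipschitz functions bounded by 1. For $m\le n$ put

$$\xi_{m,n}=\sqrt n\,\bigl(X_n-\varphi_{\log(n/m)}X_m\bigr),\qquad \Gamma_t(x)=\int_0^tA_{t-s}(\varphi_sx)\,\Sigma(\varphi_sx)\,A_{t-s}(\varphi_sx)^T\,ds .$$

**Lemma 3.** *Fix $T>0$ and let $n$ range over $[m,e^Tm]$. Then $E(\max_n|\xi_{m,n}|\mid\mathcal F_m)\le C$. Moreover, the conditional law of $\xi_{m,n}$ given $\mathcal F_m$ is within distance $Cm^{-c}$ of $\mathcal N(0,\Gamma_{\log(n/m)}(X_m))$.*

*Proof.* By (1), $X_{j+1}-\varphi_{\log(1+1/j)}X_j=-Y_j/j+O(j^{-2})$. Apply Taylor's formula to the increments of $j\mapsto\varphi_{\log(n/j)}X_j$. For $m\le l\le n$ this gives

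$$\sqrt n\,\bigl(\varphi_{\log(n/l)}X_l-\varphi_{\log(n/m)}X_m\bigr)=\sum_{j=m}^{l-1}\Delta_j+r,\qquad \Delta_j=-j^{-1/2}A_{\log(n/j)}(X_j)Y_j,$$

where $|r|\le Cm^{-3/2}\sum_{j=m}^{n-1}(1+|Y_j|^2)$. This bound has conditional mean at most $Cm^{-1/2}$. The first assertion follows from Doob's inequality, since the maps $\varphi_t$, $|t|\le T$, are uniformly Lipschitz.

Let $v_j$ be the conditional covariance of $\Delta_j$ given $\mathcal F_j$. Let $v_j'$ be the same expression with $\varphi_{\log(j/m)}X_m$ in place of $X_j$; it is $\mathcal F_m$-measurable. The first assertion gives $E(|v_j-v_j'|\mid\mathcal F_m)\le Cm^{-1-h/2}$. Also, $\sum v_j'$ is a Riemann sum for $\Gamma_{\log(n/m)}(X_m)$, with error at most $Cm^{-h}$.

Replace the $\Delta_j$ one at a time, beginning with the last, by conditionally independent $\mathcal N(0,v_j')$ variables. For a test function bounded together with three derivatives, each replacement changes the conditional expectation by at most $C(m^{-1-h/2}+m^{-1-\eta/2})$ times its $C^3$ norm. There are at most $Cm$ replacements. Smoothing a Lipschitz test function on a scale $m^{-c}$, with $c$ small, completes the proof. ∎

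Fix a large integer $b$ and write

$$\tau=\log b,\quad f=\varphi_\tau,\quad \varepsilon_k=b^{-k/2},\quad x_k=X_{b^k},\quad \xi_k=\xi_{b^{k-1},b^k},\quad\mathcal G_k=\mathcal F_{b^k}.$$

By definition, and by Lemma 3 and the Borel–Cantelli lemma,

$$x_{k+1}=f(x_k)+\varepsilon_{k+1}\xi_{k+1},\qquad \max_{b^k\le n\le b^{k+1}}|\xi_{b^k,n}|=O(k^2)\quad\text{a.s.}\tag{6}$$

For any random solution and for $n\ge m$ with $n/m$ bounded, Taylor's formula gives

$$U_n=A_{\log(n/m)}(X_m)\,U_m+\xi_{m,n}+O(m^{-1/2}|U_m|^2).\tag{7}$$

The next lemma is applied to each path separately.

**Lemma 4.** *Let matrices $B_k$, $G(k,j)$ and numbers $w_k>0$ be given for $k\ge k_0$, $j>k_0$, with*

$$G(k+1,j)=B_kG(k,j)+1_{\{j=k+1\}}I.\tag{8}$$

*Put $\rho_k=\sup_{|u|\le w_k}|A_\tau(x_k-\varepsilon_ku)-B_k|$. Assume that for all $k\ge k_0$*

$$\sum_{j>k_0}|G(k,j)|\,|\xi_j|\le\frac{w_k}2,\qquad\sum_{j>k_0}|G(k,j)|\,\rho_{j-1}w_{j-1}\le\frac{w_k}2 .$$

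*Then (2) has a solution with $|x_k-x(k\tau)|\le\varepsilon_kw_k$ for $k\ge k_0$. It depends measurably on the data.*

*Proof.* The function $R_k(u)=\varepsilon_{k+1}^{-1}\bigl(f(x_k)-f(x_k-\varepsilon_ku)\bigr)-B_ku$ vanishes at 0 and is $\rho_k$-Lipschitz for $|u|\le w_k$. Hence the map

$$(u_k)\mapsto\Bigl(\sum_{j>k_0}G(k,j)\bigl(\xi_j+R_{j-1}(u_{j-1})\bigr)\Bigr)_k$$

is a contraction of the closed unit ball of the norm $\sup_k|u_k|/w_k$. By (8), its fixed point satisfies $u_{k+1}=B_ku_k+\xi_{k+1}+R_k(u_k)$. By (6), this says that $x_k-\varepsilon_ku_k$ is an orbit of $f$. The fixed point is a limit of iterates, and so is measurable. ∎

We next show that tightness alone determines the limit law.

**Lemma 5.** *Let $U_n$ be tight for some random solution, and let $(y,u_0)$ be a limit in law of $(X_n,U_n)$ along a subsequence. Then $y$ and $u_0$ can be realized together with variables $u_i,\zeta_i$ $(i\in\mathbb Z)$ such that the family $\{u_i\}$ is tight, the $\zeta_i$ are independent given $y$ with laws $\mathcal N(0,\Gamma_\tau(f^{i-1}y))$, and*

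$$A_{i\tau}(y)^{-1}u_i-A_{(i-1)\tau}(y)^{-1}u_{i-1}=A_{i\tau}(y)^{-1}\zeta_i .\tag{9}$$

*If $G_t(y)$ almost surely decays exponentially as $|t|\to\infty$, then the law of $u_0$ given $y$ is $\mathcal N(0,V(y))$.*

*Proof.* Put $n_i=\lfloor nb^i\rfloor$. Along a further subsequence, $X_n$, the $U_{n_i}$ and the $\xi_{n_{i-1},n_i}$ converge jointly in law, to $y$, $u_i$ and $\zeta_i$ say. By Lemma 3, $X_{n_i}$ converges jointly with them to $f^iy$. The $u_i$ form a tight family, being limits of one tight sequence. Relation (7) gives $u_i=A_\tau(f^{i-1}y)u_{i-1}+\zeta_i$, which is (9).

Fix $N$. Apply Lemma 3 successively to the blocks $-N<i\le N$, conditionally on $\mathcal F_{n_{-N}}$. This identifies the law of these $\zeta_i$ given $f^{-N}y$, and hence given $y$. Working under $P'$ makes no difference, because the density of $P'$ on $\mathcal F_\infty$ is an $L^1$ limit of $\mathcal F_m$-measurable densities.

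Sum (9) over $-N<i\le0$ and apply $\Pi(y)$. Then sum it over $0<i\le N$ and apply $\Pi(y)-I$. Adding the results gives

$$u_0=G_{-N\tau}(y)u_{-N}-G_{N\tau}(y)u_N+\sum_{-N<i\le N}G_{i\tau}(y)\zeta_i .\tag{10}$$

Under the last hypothesis, the first two terms tend to 0 in probability. Given $y$, the sum is centred normal, and its covariance is the integral in (3) taken over $[-N\tau,N\tau]$. ∎

In the last two lemmas $K$ is a hyperbolic attractor, and $Q(x)$ is the orthogonal projection onto $E^s(x)^\perp$.

**Lemma 6.** *Let $x$ be near $K$. Let $g$ be a Borel function with $|g|\le1$ that is constant along local stable manifolds in a ball of fixed radius about $x$. Let $S,S'$ belong to a fixed compact set of positive definite matrices, with $Q(x)SQ(x)=Q(x)S'Q(x)$. Then, uniformly in $x,g,S,S'$,*

$$\Bigl|\int g\,d\mathcal N(x,\varepsilon^2S)-\int g\,d\mathcal N(x,\varepsilon^2S')\Bigr|\le C\varepsilon^c .$$

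*Proof.* We may take $\varepsilon$ small. Give the point $x+\varepsilon(s+w)$, where $s\in E^s(x)$ and $w\perp E^s(x)$, the coordinates $(s,w)$. Let $p(s,w)$ be the density of $\mathcal N(0,S)$, and put $L=\log(1/\varepsilon)$. The region where $|s|$ or $|w|$ exceeds $L-1$ has mass $O(\varepsilon)$.

For $|s|,|w|\le2L$, the stable manifolds are graphs over $E^s(x)$ of slope at most $C(\varepsilon L)^h$. So for $|s|,|w|\le L$, the one through $(s,w)$ contains a point $(0,\pi_sw)$ with $|\pi_sw-w|\le CL(\varepsilon L)^h$. The map $\pi_s$ is injective, and its image contains $\{|w|\le L-1\}$. By Lemma 1(c), its Jacobian is $1+O((\varepsilon L)^h)$.

Since $g(s,w)=g(0,\pi_sw)$ and $p$ is Lipschitz, a change of variables gives

$$\iint g(s,w)\,p(s,w)\,dw\,ds=\iint g(0,w)\,p(s,w)\,dw\,ds+O(L^C\varepsilon^h).$$

The integral on the right depends on $S$ only through the law of $w$, that is, through $Q(x)SQ(x)$. ∎

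**Lemma 7.** *After adjoining random variables independent of the process, one can define on $\Omega_K$ a random point $z\in K$ whose law is absolutely continuous with respect to $\mu$ and for which*

$$|x_k-f^kz|=O(e^{-ck})\quad\text{a.s.}$$

*Proof.* We surround $x_k$ by a small normal law representing the effect of all future errors, and carry this law back to time 0. The averages of the resulting measures will converge in total variation.

*Step 1: the covariance.* Invariance of $E^s$ gives

$$Q(x)A_t(x)^{-1}=Q(x)A_t(x)^{-1}Q(\varphi_tx),\tag{11}$$

so the norms of these matrices are submultiplicative along orbits. On $K$ they are at most $Ce^{-t/2}$, by Lemma 1(b). By continuity they are at most $Ce^{-ct}$ on a small forward invariant neighbourhood of $K$. On this neighbourhood define

$$S(x)=I-Q(x)+\int_0^\infty Q(x)A_t(x)^{-1}\,\Sigma(\varphi_tx)\,A_t(x)^{-T}Q(x)\,dt .$$

Both $S$ and $S^{-1}$ are bounded. The integrand decays exponentially, and its Hölder constant in $x$ grows at most exponentially. Hence $S$ is Hölder continuous, with a smaller exponent. Splitting the integral at $\tau$ and using (11), we find

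$$Q(x)S(x)Q(x)=Q(x)S'(x)Q(x),\qquad S'(x)=A_\tau(x)^{-1}\bigl(\Gamma_\tau(x)+S(fx)\bigr)A_\tau(x)^{-T}.\tag{12}$$

*Step 2: an orbit in $K$.* Take $b$ so large that $f$ contracts local stable manifolds by the factor $1/(2C_0)$. Let $r_1$ be small and $m$ large. For $m\le k\le\infty$ put

$$D_k=\{\operatorname{dist}(x_m,K)\le r_1,\ \ |\xi_j|\le\varepsilon_j^{-1/2}\text{ for all integers }j\text{ with }m<j\le k\}.$$

By Lemma 3, $P(D_k\setminus D_{k+1})\le C\varepsilon_k^{1/2}$. By (6), the events $D_\infty$ corresponding to the various large $m$ cover $\Omega_K$ almost surely. It is therefore enough to construct $z$ on one of them.

Define $z_m=[x_m,\bar x_m]$ and, on $D_{k+1}$, $z_{k+1}=[x_{k+1},fz_k]$. Then $z_k$ is $\mathcal G_k$-measurable, and

$$\max\bigl(|x_{k+1}-z_{k+1}|,\,|z_{k+1}-fz_k|\bigr)\le C_0|x_{k+1}-fz_k|\le C_0\varepsilon_{k+1}^{1/2}+\tfrac12|x_k-z_k| .$$

So these distances stay small, the construction continues, and they decay at a non-random exponential rate. Since $z_{k+1}\in W^{cu}(fz_k)$, Lemma 1(b) shows that on $D_\infty$ the points $f^{-k}z_k$ converge to some $z^*\in K$, with

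$$|f^kz^*-z_k|\le C\sum_{j\ge k}|z_{j+1}-fz_j| .$$

Thus $|x_k-f^kz^*|=O(e^{-ck})$.

*Step 3: the law of $z^*$.* Call a Borel subset of $K$ *negligible* if it has volume zero in every centre-unstable manifold. We show that on $D_\infty$ the point $z^*$ almost surely avoids any given negligible set.

Fix a small $r>0$. For a Borel function $F$ on $K$ with $|F|\le1$, put $g_k(x)=F(f^{-k}[x,z_k])$ if $|x-x_k|<r$, and $g_k(x)=0$ otherwise. Define

$$I_k=\int g_k\,d\mathcal N\bigl(x_k,\varepsilon_k^2S(x_k)\bigr),\qquad \nu_k(F)=E(1_{D_k}I_k).$$

By Lemma 1(c) and Fubini's theorem, the measure $\nu_k$ vanishes on negligible sets. If $F$ is continuous, Lemma 1(b) gives $I_k\to F(z^*)$ on $D_\infty$. So $\nu_k$ converges weakly to $P(D_\infty,\ z^*\in\cdot\,)$. It remains to prove that

$$|\nu_{k+1}(F)-\nu_k(F)|\le Ce^{-ck}\quad\text{uniformly in }F,\tag{13}$$

since the convergence then holds in total variation. All constants in the proof of (13) are non-random.

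On $D_{k+1}$ we have $[fx,z_{k+1}]=[fx,fz_k]=f[x,z_k]$ for $x$ near $x_k$. Hence $g_{k+1}=g_k\circ f^{-1}$ in a ball of fixed radius about $x_{k+1}$. Also $|S(x_{k+1})-S(fx_k)|\le Ce^{-ck}$. Therefore $I_{k+1}=J(\xi_{k+1})+O(e^{-ck})$ on $D_{k+1}$, where

$$J(v)=\int g_k\circ f^{-1}\,d\mathcal N\bigl(fx_k+\varepsilon_{k+1}v,\ \varepsilon_{k+1}^2S(fx_k)\bigr).$$

The function $J$ is $\mathcal G_k$-measurable. As a normal convolution of a function bounded by 1, it is bounded and Lipschitz, uniformly in $k$ and $F$. By Lemma 3, on $D_k$,

$$E(1_{D_{k+1}}I_{k+1}\mid\mathcal G_k)=\int g_k\circ f^{-1}\,d\mathcal N\bigl(fx_k,\ \varepsilon_{k+1}^2(\Gamma_\tau(x_k)+S(fx_k))\bigr)+O(e^{-ck}).$$

The image of this normal law under the $C^2$ diffeomorphism $f^{-1}$ differs from $\mathcal N(x_k,\varepsilon_k^2S'(x_k))$ by $O(e^{-ck})$ in total variation. Indeed, within distance $k\varepsilon_k$ of $x_k$ the ratio of the two densities is $1+O(k^3\varepsilon_k)$, and the remaining masses are $O(e^{-ck})$.

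By (12) and Lemma 6, we may now replace $S'(x_k)$ by $S(x_k)$ in the integral of $g_k$. The conditional expectation is thus $I_k+O(e^{-ck})$, which proves (13).

*Step 4: randomization along the stable manifold.* Cover $K$ by finitely many neighbourhoods $\mathcal R$ as in Lemma 1(d). In the first one containing $z^*$, keep the $\mathcal R^{cu}$-coordinate of $z^*$, and replace the other coordinate by an independent variable with law $\mu^s$. The resulting point $z$ lies on the stable manifold of $z^*$, so $|x_k-f^kz|=O(e^{-ck})$.

By Lemma 1(c), the product of a null subset of $\mathcal R^{cu}$ with $\mathcal R^s$ is negligible. By Step 3, the first coordinate of $z$ therefore has an absolutely continuous law. Lemma 1(d) shows that the law of $z$ is $\ll\mu$. ∎

## 4. Proofs

*Proof of Theorem 1.* By (4), we can choose $b$ so that $A_\tau(y)$ contracts the range of $\Pi(y)$ by the factor $\frac13$ and expands its kernel by the factor 3. Put $\Pi_k=\Pi(\bar x_k)$ and

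$$B_k=\Pi_{k+1}A_\tau(\bar x_k)\Pi_k+(I-\Pi_{k+1})A_\tau(\bar x_k)(I-\Pi_k).$$

By (6), $|\bar x_{k+1}-f\bar x_k|\to0$. Continuity and invariance of $\Pi$ then give $|B_k-A_\tau(x_k)|\to0$. For large $k$, therefore, $B_k$ is invertible, satisfies $B_k\Pi_k=\Pi_{k+1}B_k$, and contracts and expands by the factors $\frac12$ and 2.

Let $B(k,j)$ be the transition matrix of $u_{k+1}=B_ku_k$ from time $j$ to time $k$. Set $G(k,j)=\Pi_kB(k,j)$ for $j\le k$, and $G(k,j)=(\Pi_k-I)B(k,j)$ for $j>k$. For large $k$ and $j$, (8) holds and $|G(k,j)|\le C_12^{-|k-j|}$. Take

$$w_k=2C_1\sum_{j\ge1}(2/3)^{|k-j|}(1+|\xi_j|).$$

Then $Ew_k\le C$, $w_k=O(k^2)$ almost surely, and $w_j\le(3/2)^{|k-j|}w_k$. In particular $\rho_k\to0$, and the hypotheses of Lemma 4 hold for a large random $k_0$.

By (6) and (7), the resulting solution has $U_n=O(\log^2n)$, and $U_n$ is tight. By Lemma 5, in every limit $(y,u_0)$ of $(X_n,U_n)$ the vector $V(y)^{-1/2}u_0$ is standard normal. Since $V$ is continuous and positive definite on $K$, the theorem follows. ∎

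In the remaining proofs $z$ is the point of Lemma 7, and

$$B_k=A_\tau(f^kz),\qquad G(k,j)=G_{(j-k)\tau}(f^kz).$$

These matrices satisfy (8), and $|B_k-A_\tau(x_k)|=O(e^{-ck})$. Since the law of $z$ is $\ll\mu$, Lemma 2 applies almost surely along its orbit.

*Proof of Theorem 2.* Put $w_k=2\sum_{j\ge1}|G(k,j)|(1+|\xi_j|)$. By Lemma 2 and (6), $w_k=O(e^{\delta k})$ for every $\delta>0$. Hence $\rho_k$ decays exponentially, and $\rho_kw_k\le1$ from some $k_0$ on. Lemma 4 applies, and (6) and (7) give (5).

By Fubini's theorem, (5) holds almost surely for almost every value of the variables adjoined in Lemma 7. Fixing one such value gives a solution on the original probability space. ∎

We record a formula valid for any random solution satisfying (5). The vectors $u_k=U_{b^k}$ grow subexponentially, so (7) gives $u_{k+1}=B_ku_k+\xi_{k+1}+r_{k+1}$ with $r_k=O(e^{-ck})$. Sum as in (10), over the times from 0 to $N$. The boundary term $G(k,N)u_N$ tends to 0 by Lemma 2, and we obtain

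$$u_k=G(k,0)u_0+\sum_{j\ge1}G(k,j)(\xi_j+r_j).\tag{14}$$

*Proof of Theorem 3.* Let $p$ be the density of $z$ under $P'$ with respect to $\mu$. The densities $p\circ\varphi_{-t}$ of the points $\varphi_tz$ are uniformly integrable, and $X_n-\varphi_{\log n}z\to0$. Hence every limit law $\nu$ of $X_n$ is $\ll\mu$. If $\mu$ is mixing, then $\nu=\mu$.

(i) By (14) and Lemma 2,

$$|u_k|\le H(f^kz)\Bigl(|u_0|+\sum_{j\ge1}|r_j|+\sum_{j\ge1}e^{-\gamma\tau|k-j|}|\xi_j|\Bigr).$$

The first factor is tight by uniform integrability, and the second by Lemma 3. By (7), $U_n$ is tight. Since $\nu\ll\mu$, the last part of Lemma 5 applies to every limit.

(ii) Assume that $U_n$ is tight, and take $y,u_i,\zeta_i$ from Lemma 5. The law of $y$ is $\ll\mu$. Choose, measurably in $y$, a unit row vector $\ell_0$ that vanishes on all Oseledets spaces except the one with exponent $-\frac12$. By Oseledets' theorem, the vectors $\ell_i=\ell_0A_{i\tau}(y)^{-1}$ satisfy $\log|\ell_i|=o(|i|)$ as $i\to\pm\infty$.

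Put $q_N=\sum_{|i|\le N}|\ell_i|^2$. Then $\log q_N=o(N)$, so the Cesàro means of $\min(1,\log(q_N/q_{N-1}))$ tend to 0 almost surely, and hence in mean. Along some sequence of $N$, therefore,

$$\frac{|\ell_N|^2+|\ell_{-N}|^2}{q_{N-1}}\to0\quad\text{in probability}.$$

On the other hand, (9) gives

$$\frac{\ell_Nu_N-\ell_{-N}u_{-N}}{\sqrt{q_{N-1}}}=\frac1{\sqrt{q_{N-1}}}\sum_{-N<i\le N}\ell_i\zeta_i .$$

Along that sequence the left side tends to 0 in probability, because the $u_i$ are tight. Given $y$, the right side is normal with variance at least $c$, because $\Gamma_\tau\ge cI$. This is a contradiction. ∎

*Proof of Theorem 4.* Let $p$ lie on the closed orbit. Then $\psi_t(p)=\beta t+O(1)$, where $\beta$ and $\chi+\frac12$ have opposite signs. Choose $\Lambda>0$ with $|D\varphi_t|\le e^{\Lambda t}$ for $t\ge0$, a small neighbourhood $\mathcal R$ of $p$ as in Lemma 1(d), and a small $\delta>0$. The set

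$$\mathcal R_T=\{y\in\mathcal R:\ |[y,p]-p|\le\delta e^{-\Lambda T}\}$$

has $\mu$-measure at least $ce^{-d\Lambda T}$. Its orbits stay close to that of $p$ up to time $T$. Hence $|\psi_t(y)-\beta t|\le\frac12|\beta|t+C$ for $y\in\mathcal R_T$ and $0\le t\le T$.

If $\beta<0$, then $\Pi=0$ and $|G_t(y)|\ge e^{-\psi_t(y)}$ for $t>0$. Integrating over $T-1\le t\le T$ gives $\operatorname{tr}V(y)\ge ce^{|\beta|T}$ on $\mathcal R_T$.

If $\beta>0$, then $\Pi$ projects onto $E^s$, and $|G_{-t}(\varphi_Ty)|\ge e^{\psi_T(y)-\psi_{T-t}(y)}$. The same integration gives $\operatorname{tr}V\ge ce^{\beta T}$ on $\varphi_T\mathcal R_T$, a set of the same measure.

In both cases $\mu(\operatorname{tr}V>v)\ge cv^{-d\Lambda/|\beta|}$ for large $v$. So $\int\mathcal N(0,V(y))\,\mu(dy)$ has infinite absolute moments of every order greater than $2d\Lambda/|\beta|$. ∎

*Proof of Theorem 5.* Lemma 1(e) gives $\varsigma>0$. Here $\Pi$ is the Hölder continuous projection onto $E^s$ along $E^{cu}$. Write $\Pi(y)=e(y)\ell(y)$, with a unit column $e(y)$ and a row $\ell(y)$, chosen measurably. They are determined up to a common sign, and $1\le|\ell|\le C$.

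Put $s_k=\psi_{k\tau}(z)$. Let $e_k,\ell_k$ be the above vectors at $f^kz$, with signs chosen so that $B_ke_k=e^{s_{k+1}-s_k}e_{k+1}$. For $j\le k$ we have $G(k,j)=e^{s_k-s_j}e_k\ell_j$, and for $j>k$ we have $|G(k,j)|\le Ce^{-(j-k)\tau/2}$. The ergodic theorem gives $s_j=o(j)$. Thus (14) and (6) yield

$$u_k=e^{s_k}\Bigl(\sum_{j=1}^ke^{-s_j}\ell_j\xi_j+O(1)\Bigr)e_k+O(k^2).\tag{15}$$

We must rule out cancellation in the sum, whose coefficients depend on the future of the process. We claim that there is $\kappa\in(0,1)$ such that almost surely, for all large $i$ and all $i'$ with $i<i'\le(1+\kappa)i$,

$$\Bigl|\sum_{i<j\le i'}e^{-s_j}\ell_j\xi_j\Bigr|\ge i^{-4}\max_{i<j\le i'}e^{-s_j}.\tag{16}$$

We have $e^{s_i-s_j}\ell_j=\ell_iA_{(j-i)\tau}(f^iz)^{-1}$. By Lemma 7, up to a common sign these rows differ by $O(e^{-ci+C\kappa i})$ from the $\mathcal G_i$-measurable rows

$$a_j=\ell(\bar x_i)\,A_{(j-i)\tau}(\bar x_i)^{-1}.$$

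By Lemma 3, also $E|x_j-f^{j-i}x_i|\le C\varepsilon_ie^{C\kappa i}$. Fix $\kappa$ so small that both bounds are exponentially small in $i$.

In the sum $W=\sum_{i<j\le i'}a_j\xi_j/\max_j|a_j|$, replace the $\xi_j$ one at a time, beginning with the last, by normal variables with covariances $\Gamma_\tau(f^{j-1-i}x_i)$, independent given $\mathcal G_i$. By Lemma 3 and the Hölder continuity of $\Gamma_\tau$, this moves the law of $W$ by a distance at most $Ce^{-ci}$. The new sum is conditionally normal with variance at least $c$. Hence $P(|W|\le i^{-3})\le Ci^{-3}$.

There are at most $i$ values of $i'$. By the Borel–Cantelli lemma, $|W|>i^{-3}$ for all large $i$ and all these $i'$. Since $|a_{i+1}|\ge c$ and $\xi_j=O(j^2)$, returning to the true coefficients proves (16).

Let $j_k$ be an index at which $s_j$ is smallest over $0\le j\le k$. A Wiener process on $[0,1]$ almost surely attains its minimum at a unique point, which is not 0. By Lemma 1(e), therefore, both

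$$j_k/k\qquad\text{and}\qquad k^{-1/2}\min\{s_j-s_{j_k}:\ 0\le j\le k,\ |j-j_k|\ge\kappa j_k/4\}$$

are bounded away from zero in probability. Apply (16) with

$$i=\lfloor(1-\kappa/3)j_k\rfloor,\qquad i'=\min\bigl(k,\lfloor(1+\kappa/3)j_k\rfloor\bigr).$$

With probability tending to one, this block contributes at least $k^{-4}e^{-s_{j_k}}$ in absolute value to the bracket in (15), while the rest of the bracket is at most $k^{-5}e^{-s_{j_k}}$. The whole bracket is $O(k^3e^{-s_{j_k}})$. So, with probability tending to one, the logarithm of the norm of the first term of (15) is

$$s_k-\min_{j\le k}s_j+O(\log k).$$

By Lemma 1(e) and Lévy's theorem on the reflected Wiener process, this quantity divided by $\sqrt{k\tau}$ tends in law to $\varsigma|N|$. The limit is positive almost surely, so the term $O(k^2)$ in (15) has no effect.

Finally let $b^k\le n<b^{k+1}$. By (6) and (7), $\log|U_n|-\log|u_k|$ is bounded in probability. Since $\log n\sim k\tau$, the theorem follows. ∎
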